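\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\LL}{\mathbb L}
\newcommand{\D}{\mathcal D}
\newcommand{\Jr}{\widehat J}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{\LARGE\bf A short analysis of Brockett's ensemble\\
optimal control problems by characteristics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the main results of Bartsch, Borz\`i, Fanelli and Roy on
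the optimal control of the Liouville equation, for drifts whose space derivatives
are bounded by an integrable function of time. These results are well-posedness in
weighted Sobolev spaces, existence of box-constrained optimal controls and, for data
with one weighted derivative, the optimality system and uniqueness under a smallness
condition. The proof rests on the flow of the drift and on an exact formula for the
increment of the cost. It needs neither commutator estimates nor the derivative of
the control-to-state map, and it extends the uniqueness result to $L^1$ and $H^1$
control costs.

Examples show that two constants in the 2018 preprint need an additional factor,
depending on the drift at the origin, and that the unconditional uniqueness stated
there for unconstrained controls is false.
\end{abstract}

\section{Introduction}

In Brockett's approach to ensemble control \cite{Br97,Br12}, one control acts on a
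whole distribution of initial states, and the state equation is the Liouville
equation for their density. Bartsch, Borz\`i, Fanelli and Roy \cite{BBFR} developed
a theory of such problems for a linear and bilinear control mechanism, with box
constraints and with $L^2$, $L^1$ and $H^1$ control costs. Their main result has
four parts: well-posedness in weighted Sobolev spaces, existence of optimal controls,
an optimality system, and uniqueness. Our aim is to give a simpler proof of all
four. Some of the statements have to be corrected first; in particular, uniqueness
does not hold without a restriction such as smallness of the data. The corrections
are listed in Section \ref{ss:overview}.

In \cite{BBFR}, the state equation is solved by truncating the drift, quoting the
theory for bounded drifts and passing to a weak limit. The DiPerna--Lions commutator
lemma \cite{DL} then gives uniqueness and continuity in time, and an induction on
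energy estimates gives the weights. The control problem is treated through a
compactness and interpolation argument, the Lipschitz continuity and differentiability
of the control-to-state map, and a comparison of two optimality systems.

Here these steps are replaced by three short lemmas. Composition with the flow is
bounded on weighted Sobolev spaces, by the chain rule (Lemma \ref{l:flow}). The
adjoint state depends continuously on the control (Lemma \ref{l:cont}). The
difference of the costs of two controls is expressed exactly by the state of one and
the adjoint state of the other (Lemma \ref{l:incr}). A first difference of the cost
then gives the optimality system, and a second difference gives uniqueness for small
data. Besides basic functional analysis, we quote only the smooth dependence of ODE
solutions on initial data and the sum rule for convex subdifferentials.

The individual tools are known. Representation by characteristics and uniqueness by
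duality are classical, see \cite[Section 8.1]{AGS}; the formula is also recalled for
smooth data in \cite[Section 2.1]{BBFR}. Existence of optimal controls through the
convergence of flows is in Pogodaev \cite{Po}, whose Lemma 3 is the first step of our
Lemma \ref{l:cont}; see also \cite{Sc}. The closest earlier work is that on exact
increment formulas for continuity equations, by Staritsyn, Pogodaev and their
collaborators \cite{SPCL,PS,GPS}. In \cite{SPCL} the state is a measure and the
derivative falls on the adjoint state. We put the derivative on the density of the
fixed reference control. The factor that varies with the control is then needed only
in $L^2$, which allows potentials that are merely square integrable. The multipliers
for the $L^1$ cost are those of Stadler \cite{St}. It is also a familiar idea that a
large control cost makes a problem convex; see \cite{FL} for a recent use in ensemble
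control.

\medbreak
Section \ref{s:form} states the problem and compares our statements with those of
\cite{BBFR}. Section \ref{s:pde} solves the Liouville and transport equations.
Section \ref{s:dep} studies the dependence on the control, and Section \ref{s:ocp}
the optimal control problem. The appendix contains the examples of non-uniqueness,
which play no part in the proofs.

\subsubsection*{Notation}
For $m\in\N=\{0,1,\dots\}$ and $k\in\Z$, the space $H^m_k$ consists of the
$f\in H^m_{\rm loc}(\R^d)$ with
\[
\|f\|_{H^m_k}:=\sum_{|\alpha|\le m}\big\|(1+|x|)^kD^\alpha f\big\|_{L^2}<\infty ,
\]
and $L^2_k:=H^0_k$. These are the spaces of \cite{BBFR}, with equivalent norms. By
cut-off and mollification, $C_c^\infty(\R^d)$ is dense in each of them. We write
$\lan f,h\ran=\int_{\R^d}fh\,dx$, $L^p_T(Y)=L^p([0,T];Y)$ and $C_T(Y)=C([0,T];Y)$.
The space $C^m_b$ carries the $W^{m,\infty}$ norm. Controls belong to
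$\LL^2:=L^2([0,T];\R^{2d})$, with scalar product $(\cdot,\cdot)$ and norm
$\|\cdot\|_2$, and $\|u\|_1:=\sum_i\int_0^T|u_i|\,dt$. Unless stated otherwise, $C$
is a constant depending only on $d$ and on the indices of the spaces involved.

\section{Problem formulation and overview of the results}\label{s:form}

\subsection{The ensemble optimal control problem}

We call $a:[0,T]\times\R^d\to\R^d$ a \emph{drift of class $m$} if
$a\in L^1_T(C^{m+1})$ on every ball and $\nabla a\in L^1_T(C^m_b(\R^d))$. Given $a_0$
and $u\in\LL^2$, the controlled drift is
\[
a_u(t,x):=a_0(t,x)+\sum_{i=1}^{2d}u_i(t)\,b_i(x),\qquad
b_r(x):=e_r,\quad b_{d+r}(x):=x_re_r\quad(1\le r\le d),
\]
where $(e_r)$ is the canonical basis of $\R^d$. The state $\rho_u$ and the adjoint
state $q_u$ are the solutions of
\begin{align}
\partial_t\rho_u+\dive(a_u\rho_u)&=g, & \rho_u(0)&=\rho_0,\label{eq:state}\\
\partial_tq_u+a_u\cdot\nabla q_u&=\theta, & q_u(T)&=-\varphi.\label{eq:adj}
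\end{align}
The problem is to minimise $\Jr:=F+\kappa$ over a set $U_{ad}$, where
\[
F(u):=\int_0^T\lan\theta,\rho_u(t)\ran\,dt+\lan\varphi,\rho_u(T)\ran,\qquad
\kappa(u):=\frac\gamma2\|u\|_2^2+\delta\|u\|_1+\frac\nu2\|u'\|_2^2 .
\]
Terms containing $\nu$ are omitted when $\nu=0$. The assumptions are those of
\cite[Section 5.1]{BBFR}.
\begin{itemize}
\item[\bf(A.1)] $(m,k)\in\N^2$, $\rho_0\in H^m_k$, $g\in L^1_T(H^m_k)$, and $a_0$ is
a drift of class $m$.
\item[\bf(A.2)] $\gamma>0$, $\delta\ge0$ and $\nu\ge0$.
\item[\bf(A.3)] Vectors $u^a\le u^b$ in $\R^{2d}$ are given. The set $U_{ad}$ consists
of the $u\in\LL^2$ with $u^a\le u(t)\le u^b$ a.e., componentwise, and with
$u'\in\LL^2$ if $\nu>0$.
\item[\bf(A.4)] $\theta,\varphi\in L^2(\R^d)$.
\end{itemize}

\subsection{Overview of the main results}\label{ss:overview}

All references to \cite{BBFR} concern the preprint of September 2018. We make no
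assertion about later versions.

Theorem \ref{t:wp} gives well-posedness in $H^m_k$ for drifts of class $m$, and
corresponds to \cite[Theorem 3.4]{BBFR}. Under (A.1)--(A.4), Theorem \ref{t:ex} gives
an optimal control and, if $m,k\ge1$, Theorem \ref{t:opt} gives the optimality system.
These are \cite[Theorems 5.1 and 5.2]{BBFR}. Theorem \ref{t:un} gives uniqueness when
$m,k\ge1$, $\theta,\varphi\in H^1_1$ and a smallness condition holds. It corresponds
to \cite[Theorem 5.4]{BBFR}, which also requires $m,k\ge2$ and $\delta=\nu=0$, and
concerns only controls in the interior of $U_{ad}$. The differentiability result
\cite[Theorem 4.1]{BBFR}, for $m,k\ge2$, is recovered in Remark \ref{r:frechet}.
Quadratic potentials, which need larger $k$, are treated in Section \ref{ss:conf}.

We depart from the printed statements in three places.

\emph{The drift at the origin.} Our constants \eqref{eq:M} and \eqref{eq:K} contain
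a power of $1+\int_0^T|a(t,0)|\,dt$, with $a=a_0$ in the second case. This factor is
absent from \cite{BBFR}, where the proofs use the bound
$|a(t,x)|\le C\|\nabla a(t)\|_{L^\infty}(1+|x|)$ of Remark 3.2 there. Whenever that
bound holds, the factor is absorbed by the exponential, and we recover the estimate
and the smallness condition of \cite{BBFR}, in which $C$ is likewise not explicit.
In general the factor is necessary. For a constant drift $a$ and $g=0$, the solution
$\rho_0(x-ta)$ has $L^2_k$ norm of order $|ta|^k$ for large $|ta|$, although
$\nabla a=0$. For the smallness condition, see Proposition \ref{p:counter}(i).

\emph{Unconstrained controls.} Theorem 5.3 of \cite{BBFR} asserts uniqueness in
$\LL^2$ for non-negative data, with no smallness condition. This is false, by
Proposition \ref{p:counter}(ii). Its proof bounds the difference of two adjoint states
at time $t$ by an integral over $[0,t]$. Since \eqref{eq:adj} runs backwards, the
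integral should be over $[t,T]$, and Gr\"onwall's lemma no longer applies. The same
step occurs in \cite[Proposition 5.2]{BBFR}, the analogue for quadratic potentials,
which we neither prove nor disprove.

\emph{A sign.} In \cite[Theorem 5.2]{BBFR}, the multiplier of the $L^1$ cost should
be $-\delta$ where the control is negative, as in Remark 5.3 there.

\section{Liouville and transport equations in weighted spaces}\label{s:pde}

In this section $m\in\N$, $k\in\Z$, and $a$ is a drift of class $m$. We set
\begin{equation}\label{eq:M}
M_{m,k}(a):=C\Big(1+\int_0^T|a(t,0)|\,dt\Big)^{|k|}
\exp\Big(C\int_0^T\|\nabla a(t)\|_{C^m_b}\,dt\Big),
\end{equation}
where $C=C(d,m,k)$ is sufficiently large.

\subsection{The flow}

We recall the classical facts on the Carath\'eodory problem $\dot y=a(t,y)$, $y(s)=x$;
see e.g.\ \cite[Chapter 2]{BP}, applied repeatedly to the variational equation for
the higher derivatives. There is a unique absolutely continuous solution
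$y(t)=X_{t,s}(x)$ on $[0,T]$. The map $X_{t,s}$ is an orientation-preserving
$C^{m+1}$ diffeomorphism of $\R^d$, with inverse $X_{s,t}$. Its space derivatives up
to order $m+1$ are continuous in $(t,s,x)$ and solve the differentiated equations.
Finally, $X_{t,s}(x)$ is absolutely continuous in $s$, with
\begin{equation}\label{eq:back}
\partial_sX_{t,s}(x)+\big(a(s,x)\cdot\nabla\big)X_{t,s}(x)=0 .
\end{equation}
We define
\[
P_{s,t}f:=f\circ X_{t,s},\qquad S_{t,s}f:=(f\circ X_{s,t})\,\det\nabla X_{s,t}.
\]
A change of variables gives $\lan S_{t,s}f,h\ran=\lan f,P_{s,t}h\ran$.

\begin{lemma}\label{l:flow}
The operators $P_{s,t}$ and $S_{t,s}$ are bounded on $H^m_k$, with norm at most
$M_{m,k}(a)$, and they are strongly continuous in $(s,t)\in[0,T]^2$.
\end{lemma}

\begin{proof}
Put $N=1+\int_0^T|a(t,0)|\,dt$, $A=\|\nabla a\|_{L^1_T(C^m_b)}$ and $X=X_{t,s}$. Since
$|a(t,x)|\le|a(t,0)|+C\|\nabla a(t)\|_{L^\infty}|x|$, Gr\"onwall's lemma, applied to
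$X$ and to its inverse, gives
\begin{equation}\label{eq:growth}
(Ne^{CA})^{-1}\le\frac{1+|X(x)|}{1+|x|}\le Ne^{CA}.
\end{equation}
For $1\le|\alpha|\le m+1$, the difference
$\partial_tD^\alpha X-\nabla a(t,X)D^\alpha X$ is a sum of terms
\[
\nabla^ja(t,X)[D^{\beta_1}X,\dots,D^{\beta_j}X],\qquad
2\le j\le|\alpha|,\quad 1\le|\beta_i|<|\alpha| .
\]
Gr\"onwall's lemma and induction on $|\alpha|$ therefore give
$|D^\alpha X|\le Ce^{CA}$. Hence, for $f\in C_c^\infty$ and $|\alpha|\le m$, the chain
rule yields
\[
|D^\alpha(f\circ X)|+\big|D^\alpha\big((f\circ X)\det\nabla X\big)\big|
\le Ce^{CA}\sum_{|\beta|\le m}|D^\beta f|\circ X .
\]
Multiply by $(1+|x|)^k$, use \eqref{eq:growth}, take $L^2$ norms and substitute
$x=X_{s,t}(y)$, whose Jacobian is at most $Ce^{CA}$. This proves the bounds for
$f\in C_c^\infty$. For such $f$, the derivatives of $P_{s,t}f$ and $S_{t,s}f$ up to
order $m$ are continuous in $(s,t,x)$ and supported in a fixed ball, which gives
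continuity in $H^m_k$. Both assertions extend to $f\in H^m_k$ by density.
\end{proof}

\subsection{Well-posedness}

Consider the two problems
\begin{align}
\partial_t\rho+\dive(a\rho)&=g, & \rho(0)&=\rho_0,\label{eq:L}\\
\partial_tq+a\cdot\nabla q&=f, & q(T)&=q_T.\label{eq:T}
\end{align}
A weak solution of \eqref{eq:L} is one for which
\begin{equation}\label{eq:weak}
-\int_0^T\lan\rho,\partial_t\phi+a\cdot\nabla\phi\ran\,dt
=\lan\rho_0,\phi(0)\ran+\int_0^T\lan g,\phi\ran\,dt
\qquad\forall\,\phi\in C_c^\infty([0,T[\,\times\R^d).
\end{equation}
Weak solutions of \eqref{eq:T} are defined in the same way, after writing the equation
as $\partial_tq+\dive(aq)=f+q\dive a$ and reversing time.

\begin{theorem}\label{t:wp}
Let $m\in\N$, $k\in\Z$, and let $a$ be a drift of class $m$. Let
$\rho_0,q_T\in H^m_k$ and $g,f\in L^1_T(H^m_k)$.

Then \eqref{eq:L} and \eqref{eq:T} have unique weak solutions in $L^\infty_T(L^2_k)$,
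namely
\begin{equation}\label{eq:rep}
\rho(t)=S_{t,0}\rho_0+\int_0^tS_{t,s}g(s)\,ds,\qquad
q(s)=P_{s,T}q_T-\int_s^TP_{s,t}f(t)\,dt .
\end{equation}
They belong to $C_T(H^m_k)$ and satisfy, with all norms taken in $H^m_k$,
\begin{equation}\label{eq:est}
\|\rho(t)\|\le M_{m,k}(a)\Big(\|\rho_0\|+\int_0^t\|g\|\,ds\Big),\qquad
\|q(s)\|\le M_{m,k}(a)\Big(\|q_T\|+\int_s^T\|f\|\,dt\Big).
\end{equation}
If the data of \eqref{eq:T} are instead $q_T\in L^2_{-k}$ and $f\in L^1_T(L^2_{-k})$,
then
\begin{equation}\label{eq:dual}
\lan\rho(T),q_T\ran-\int_0^T\lan\rho,f\ran\,dt
=\lan\rho_0,q(0)\ran+\int_0^T\lan g,q\ran\,dt .
\end{equation}
\end{theorem}

In the bound for $\rho(t)$, the integrals in \eqref{eq:M} may be stopped at $t$, by
applying the theorem on $[0,t]$.

\begin{proof}
Define $\rho$ and $q$ by \eqref{eq:rep}. Lemma \ref{l:flow} gives \eqref{eq:est} and,
by dominated convergence, continuity in time. Identity \eqref{eq:dual} follows from
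Fubini's theorem, because $P_{s,t}$ is the transpose of $S_{t,s}$.

\emph{Existence.} Let $\phi$ be a test function. Integration along trajectories shows
that $\phi$ is given by the second formula in \eqref{eq:rep}, with $q_T=0$ and
$f=\partial_t\phi+a\cdot\nabla\phi$. For this choice, \eqref{eq:dual} is exactly
\eqref{eq:weak}. So $\rho$ is a weak solution.

If $q_T\in C_c^\infty(\R^d)$ and $f\in C_c^\infty(]0,T[\,\times\R^d)$, then $q$ has
compact support, $q$ and $\nabla q$ are continuous, and $q$ is absolutely continuous
in time. By \eqref{eq:back}, it solves \eqref{eq:T} almost everywhere. By density and
\eqref{eq:est}, $q$ is a weak solution for general data.

\emph{Uniqueness.} Let $\rho$ be any weak solution of \eqref{eq:L} with zero data.
Take $q$ as in the last paragraph, with $q_T=0$, so that $q$ vanishes near $t=T$.
Extend it by $q(0)$ for $t<0$ and mollify. The gradients converge uniformly, the time
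derivatives converge in $L^1_T(L^2)$, and the supports stay in a compact set. We may
thus take $\phi=q$ in \eqref{eq:weak}, and obtain $\int_0^T\lan\rho,f\ran\,dt=0$. As
$f$ is arbitrary, $\rho=0$.

A weak solution $q$ of \eqref{eq:T} with zero data solves a backward Liouville
equation with source $q\dive a$. By what has just been proved,
\[
\|q(s)\|_{L^2_k}\le M_{0,k}(a)\int_s^T\|\dive a\|_{L^\infty}\|q\|_{L^2_k}\,dt,
\]
and $q=0$ by Gr\"onwall's lemma.
\end{proof}

\section{Dependence on the control}\label{s:dep}

We now assume (A.1)--(A.4). Since the fields $b_i$ are affine, $a_u$ is a drift of
class $m$ for every $u\in\LL^2$. Theorem \ref{t:wp} thus defines
$\rho_u\in C_T(H^m_k)$ and $q_u\in C_T(L^2)$. For the same reason, for $j\le m$ and
$l\in\Z$,
\begin{gather}
M_{j,l}(a_u)\le M_{j,l}(a_0)\,e^{C\|u\|_1},\label{eq:Mu}\\
\|\dive(b_if)\|_{H^j_l}+\|b_i\cdot\nabla f\|_{H^j_l}\le C\|f\|_{H^{j+1}_{l+1}} .
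\label{eq:loss}
\end{gather}
We write $\D f:=\big(\dive(b_if)\big)_{1\le i\le2d}$. With $f=\theta$ and
$q_T=-\varphi$, identity \eqref{eq:dual} becomes
\begin{equation}\label{eq:F}
F(u)=-\lan\rho_0,q_u(0)\ran-\int_0^T\lan g,q_u\ran\,dt .
\end{equation}

\subsection{Continuity of the adjoint state}

\begin{lemma}\label{l:cont}
Assume {\rm(A.1)--(A.4)}, and let $u^n\rightharpoonup u$ weakly in $\LL^2$.

Then $(q_{u^n})_n$ is bounded in $C_T(L^2)$, $q_{u^n}(s)\to q_u(s)$ in $L^2$ for every
$s$, and $F(u^n)\to F(u)$.
\end{lemma}

\begin{proof}
The norms $\|u^n\|_2$ are bounded, so the first claim follows from \eqref{eq:est} and
\eqref{eq:Mu}. Fix $(s,x)$, and let $y^n$ and $y$ be the trajectories of $a_{u^n}$ and
$a_u$ through $x$ at time $s$. Then
\[
y^n(t)-y(t)=\int_s^t\big(a_{u^n}(\tau,y^n)-a_{u^n}(\tau,y)\big)\,d\tau
+\sum_i\int_s^t(u^n_i-u_i)\,b_i(y)\,d\tau .
\]
The last sum tends to $0$ for each $t$ by weak convergence. It is equicontinuous by
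the Cauchy--Schwarz inequality, so it tends to $0$ uniformly. Gr\"onwall's lemma gives
$y^n\to y$.

Let $P^n_{s,t}$ and $P_{s,t}$ be the operators associated with $a_{u^n}$ and $a_u$. For
$f\in C_c^\infty$ we have shown that $P^n_{s,t}f\to P_{s,t}f$ pointwise. These
functions are uniformly bounded and, by \eqref{eq:growth}, supported in a fixed ball,
so they converge in $L^2$. As the operators are uniformly bounded, the convergence
holds for all $f\in L^2$. We conclude by dominated convergence in \eqref{eq:rep} and
\eqref{eq:F}.
\end{proof}

\subsection{The increment of the cost}

\begin{lemma}\label{l:incr}
Assume {\rm(A.1)--(A.4)} with $m,k\ge1$. Then, for all $u,v\in\LL^2$,
\begin{equation}\label{eq:incr}
F(v)-F(u)=\int_0^T\big(v(t)-u(t)\big)\cdot\lan\D\rho_u(t),q_v(t)\ran\,dt .
\end{equation}
\end{lemma}

\begin{proof}
The difference $\sigma=\rho_v-\rho_u$ solves
\begin{equation}\label{eq:sigma}
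\partial_t\sigma+\dive(a_v\sigma)=-(v-u)\cdot\D\rho_u,\qquad\sigma(0)=0 .
\end{equation}
The source is in $L^1_T(L^2)$ by \eqref{eq:loss}. Apply \eqref{eq:dual} to $\sigma$
and $q_v$.
\end{proof}

\begin{remark}\label{r:frechet}
Although we do not need it, the Fr\'echet differentiability of
$u\mapsto\rho_u\in L^\infty_T(L^2)$ for $m,k\ge2$ follows as in \cite{BBFR}. Let
$\eta$ solve \eqref{eq:sigma} with the drift $a_u$ in place of $a_v$, so that $\eta$
is a bounded linear function of $v-u$. Then $\sigma-\eta$ solves the Liouville equation
with drift $a_u$, source $-(v-u)\cdot\D\sigma$ and zero initial datum. Using
\eqref{eq:est} and \eqref{eq:loss} twice, we get
\[
\|\sigma-\eta\|_{L^\infty_T(L^2)}\le C'\|v-u\|_1\|\sigma\|_{L^\infty_T(H^1_1)}
\le C''\|v-u\|_1^2\,\|\rho_u\|_{L^\infty_T(H^2_2)},
\]
where $C'$ and $C''$ depend only on $d$, $a_0$ and a bound for $\|u\|_1+\|v\|_1$.
\end{remark}

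\section{Analysis of the optimal control problem}\label{s:ocp}

\subsection{Existence of optimal controls}

\begin{theorem}\label{t:ex}
Under {\rm(A.1)--(A.4)}, the functional $\Jr$ has a minimiser $u$ in $U_{ad}$, and
$\rho_u\in C_T(H^m_k)$.
\end{theorem}

\begin{proof}
By \eqref{eq:est} and \eqref{eq:Mu}, $F$ is bounded on $U_{ad}$. Hence $\kappa$ is
bounded along a minimising sequence, and a subsequence converges weakly in $\LL^2$,
together with its derivatives if $\nu>0$. The limit $u$ is in $U_{ad}$, since the
constraints are closed and convex. Along this subsequence $\kappa$ is lower
semi-continuous, and $F$ converges by Lemma \ref{l:cont}. So $u$ is a minimiser. The
regularity of $\rho_u$ is given by Theorem \ref{t:wp}.
\end{proof}

\begin{remark}\label{r:free}
For $\nu=0$, the same proof gives a minimiser in the whole of $\LL^2$ whenever $F$ is
bounded below. By \eqref{eq:rep}, this is the case if $\rho_0,g,\theta,\varphi\ge0$,
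which recovers \cite[Proposition 5.1]{BBFR}.
\end{remark}

\subsection{The optimality system}

\begin{theorem}\label{t:opt}
Assume {\rm(A.1)--(A.4)} with $m,k\ge1$, and let $u$ minimise $\Jr$ in $U_{ad}$. Let
$q_u\in C_T(L^2)$ be the unique solution of \eqref{eq:adj}, and define
$B\in C([0,T];\R^{2d})$ by
\[
B_i(t):=\int_{\R^d}\dive\big(b_i\,\rho_u(t)\big)\,q_u(t)\,dx .
\]

Then there is $\lambda\in\partial(\delta\|\cdot\|_1)(u)$, that is,
$|\lambda_i|\le\delta$ and $\lambda_iu_i=\delta|u_i|$ a.e., such that
\begin{equation}\label{eq:vi}
(\gamma u+\lambda+B,\,v-u)+\nu\,(u',\,v'-u')\ge0\qquad\forall\,v\in U_{ad}.
\end{equation}
If $\nu=0$, then \eqref{eq:vi} is equivalent to the existence of
$\lambda^\pm\in L^\infty([0,T];\R^{2d})$ such that, a.e.\ and for all $i$,
\begin{equation}\label{eq:kkt}
\gamma u+\lambda+B+\lambda^+-\lambda^-=0,\qquad\lambda^\pm\ge0,\qquad
\lambda_i^+(u_i^b-u_i)=\lambda_i^-(u_i-u_i^a)=0 .
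\end{equation}
\end{theorem}

\begin{proof}
Let $v\in U_{ad}$ and $u^\varepsilon=u+\varepsilon(v-u)$, with $0<\varepsilon\le1$. By
\eqref{eq:incr} and the convexity of $\kappa$,
\[
0\le\frac{\Jr(u^\varepsilon)-\Jr(u)}{\varepsilon}
\le\int_0^T(v-u)\cdot\lan\D\rho_u,q_{u^\varepsilon}\ran\,dt+\kappa(v)-\kappa(u).
\]
By Lemma \ref{l:cont}, the integral tends to $(B,v-u)$ as $\varepsilon\to0$. Hence $u$
minimises $Q+\delta\|\cdot\|_1$ on $\LL^2$, where
$Q(v)=(B,v)+\frac\gamma2\|v\|_2^2+\frac\nu2\|v'\|_2^2$ on $U_{ad}$ and $Q=+\infty$
elsewhere.

For two proper, convex, lower semi-continuous functions on a Hilbert space, one of
them finite and continuous, the subdifferential of the sum is the sum of the
subdifferentials \cite[Chapter I, Proposition 5.6]{ET}. So there is
$\lambda\in\partial(\delta\|\cdot\|_1)(u)$ such that $u$ minimises
$Q+(\lambda,\cdot)$. Differentiating this quadratic functional along $u^\varepsilon$
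at $\varepsilon=0$ gives \eqref{eq:vi}.

Let $\nu=0$ and $r=\gamma u+\lambda+B$, a bounded function. Choose $v_i=u_i^a$ where
$r_i>0$, and $v_i=u_i^b$ elsewhere. Then $r_i(v_i-u_i)\le0$, so \eqref{eq:vi} forces
these products to vanish a.e. This is \eqref{eq:kkt} with
$\lambda_i^\pm=\max\{\mp r_i,0\}$. Conversely, \eqref{eq:kkt} gives
$r_i(v_i-u_i)=\lambda_i^-(v_i-u_i^a)+\lambda_i^+(u_i^b-v_i)\ge0$ for all $v\in U_{ad}$.
\end{proof}

For $\nu>0$, let $\mu$ be the Riesz representative of $(\lambda+B,\cdot)$ for the scalar
product $(v,w)_{\widetilde H^1}=\gamma(v,w)+\nu(v',w')$. Then \eqref{eq:vi} takes the
form $(u+\mu,v-u)_{\widetilde H^1}\ge0$ used in \cite{BBFR}.

\subsection{Uniqueness of optimal controls}

\begin{theorem}\label{t:un}
Assume {\rm(A.1)--(A.4)} with $m,k\ge1$, and let $\theta,\varphi\in H^1_1$. Set
\[
N:=1+\int_0^T|a_0(t,0)|\,dt,\qquad
A:=\|\nabla a_0\|_{L^1_T(C^1_b)}+T\max\{|u^a|,|u^b|\},
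\]
and, for a sufficiently large $C=C(d)$,
\begin{equation}\label{eq:K}
K:=C\,N^2e^{CA}\big(\|\rho_0\|_{H^1_1}+\|g\|_{L^1_T(H^1_1)}\big)
\big(\|\varphi\|_{H^1_1}+T\|\theta\|_{H^1_1}\big).
\end{equation}

If $KT/\gamma<2$, then $\Jr$ has exactly one minimiser in $U_{ad}$.
\end{theorem}

\begin{proof}
Write two minimisers as $w+h$ and $w-h$, so that $w\in U_{ad}$, and let
$z=q_{w+h}-q_{w-h}$. Adding the identities \eqref{eq:incr} for $u=w$ and $v=w\pm h$
gives
\[
\Delta:=F(w+h)+F(w-h)-2F(w)=\int_0^Th\cdot\lan\D\rho_w,z\ran\,dt .
\]
By Theorem \ref{t:wp} we have $q_{w-h}\in C_T(H^1_1)$, and
\[
\partial_tz+a_{w+h}\cdot\nabla z=-2\sum_ih_i\,b_i\cdot\nabla q_{w-h},\qquad z(T)=0 .
\]
For $u\in U_{ad}$, \eqref{eq:Mu} gives $M_{0,0}(a_u)\le Ce^{CA}$ and
$M_{1,1}(a_u)\le CNe^{CA}$. We apply \eqref{eq:est} first to $z$ in $L^2$, and then to
$\rho_w$ and $q_{w-h}$ in $H^1_1$. With \eqref{eq:loss} and
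$\|h\|_1^2\le2dT\|h\|_2^2$, this yields
\[
|\Delta|\le Ce^{CA}\,\|\rho_w\|_{L^\infty_T(H^1_1)}\,
\|q_{w-h}\|_{L^\infty_T(H^1_1)}\,\|h\|_1^2\le\frac{KT}2\,\|h\|_2^2 .
\]
Moreover $\kappa(w+h)+\kappa(w-h)-2\kappa(w)\ge\gamma\|h\|_2^2$, by the parallelogram
law and convexity. Therefore
\[
0\ge\Jr(w+h)+\Jr(w-h)-2\Jr(w)\ge\Big(\gamma-\frac{KT}2\Big)\|h\|_2^2,
\]
and $h=0$.
\end{proof}

\subsection{The case of growing potentials}\label{ss:conf}

Since Theorem \ref{t:wp} allows negative weights, potentials of polynomial growth
require only a shift of indices.

\begin{corollary}\label{c:conf}
Let $\ell\ge1$ be an integer, and replace {\rm(A.4)} by
$\theta,\varphi\in L^2_{-\ell}$.

Then Theorem \ref{t:ex} holds for $k\ge\ell$. Theorem \ref{t:opt} holds for $m\ge1$
and $k\ge\ell+1$, with $q_u\in C_T(L^2_{-\ell})$. For the same indices, Theorem
\ref{t:un} holds with $\theta,\varphi\in H^1_{1-\ell}$ and
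\[
K=C(d,\ell)\,N^{3\ell}e^{C(d,\ell)A}
\big(\|\rho_0\|_{H^1_{\ell+1}}+\|g\|_{L^1_T(H^1_{\ell+1})}\big)
\big(\|\varphi\|_{H^1_{1-\ell}}+T\|\theta\|_{H^1_{1-\ell}}\big).
\]
\end{corollary}

\begin{proof}
In the proofs of Lemmas \ref{l:cont} and \ref{l:incr} and of the three theorems, read
$\lan\cdot,\cdot\ran$ as the pairing of $L^2_\ell$ with $L^2_{-\ell}$. Raise the weight
index by $\ell$ for states, and lower it by $\ell$ for adjoint states. The arguments
are unchanged, because \eqref{eq:est}, \eqref{eq:dual}, \eqref{eq:Mu} and
\eqref{eq:loss} hold for every integer weight. The estimates for $\rho_w$, $z$ and
$q_{w-h}$ contribute the factors $N^{\ell+1}$, $N^\ell$ and $N^{\ell-1}$.
\end{proof}

The function $|x|^2$ belongs to $H^1_{-k_0}$, where $k_0=3+\lfloor d/2\rfloor$. For
$\theta=\varphi=|x|^2$, the choice $\ell=k_0$ gives existence if $k\ge k_0$, and the
optimality system if $m\ge1$ and $k\ge k_0+1$. The choice $\ell=k_0+1$ gives uniqueness
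in $U_{ad}$, under the smallness condition, if $m\ge1$ and $k\ge k_0+2$. These are the
weights of \cite[Section 5.4]{BBFR}.

\appendix
\section{Appendix -- Examples of non-uniqueness}

The following examples justify the corrections to the uniqueness statements made in
Section \ref{ss:overview}. They use the usual symmetry-breaking argument: the problem
has a symmetry, but no symmetric control is optimal. For non-uniqueness in other
control problems, see \cite{Pi,ED}.

\begin{prop}\label{p:counter}
Let $d=2$, $T=1$, $g=0$, $\theta=0$ and $\delta=\nu=0$, and let $U_{ad}$ be given by
the box $[-1,1]^4$. For $R>0$, put $a_0(t,x)=R\,p'(t)(e_1+e_2)$, where $p(t)=6t(1-t)$.
There are $c>0$, a probability density $\rho_0\in C_c^\infty$ and a potential
$\varphi\in C_c^\infty$, all independent of $R$, such that the following hold for
$\gamma=cR^2$ and all large $R$.
\begin{itemize}
\item[\rm(i)] $\Jr$ has two distinct minimisers in $U_{ad}$, both with values in
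$[-\frac12,\frac12]^4$.
\item[\rm(ii)] If $\varphi$ is replaced by a suitable non-negative function in
$C_c^\infty$, depending on $R$, then $\Jr$ has two distinct minimisers in $\LL^2$.
\end{itemize}
\end{prop}

Here $\nabla a_0=0$, so the constant $\widetilde K$ of \cite[Theorem 5.4]{BBFR} does
not depend on $R$, and $\widetilde KT/\gamma\to0$ as $R\to\infty$. Thus (i) contradicts
that theorem as printed. Since $N$ is of order $R$, it also shows that the power $N^2$
in \eqref{eq:K} cannot be lowered. The data in (ii) satisfy the hypotheses of
\cite[Theorem 5.3]{BBFR}.

\begin{proof}
Choose $\rho_0$ invariant under the exchange of $x_1$ and $x_2$, supported in
$\{|x_1-x_2|\ge1/2\}$, with $\rho_0(e_1)>0$. Choose $\varphi$ radial, non-decreasing in
$|x|$ and supported in $\{|x|\le1/10\}$, with $\varphi(0)=-1$. Set
$c=-\int\varphi(x-e_1)\rho_0(x)\,dx>0$. If $X$ is the flow of $a_u$, then by
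\eqref{eq:rep}
\[
F(u)=\int_{\R^2}\varphi\big(X_{1,0}(x)\big)\rho_0(x)\,dx\in[-1,0].
\]
So minimisers exist in $U_{ad}$ and in $\LL^2$, by Theorem \ref{t:ex} and Remark
\ref{r:free}.

\emph{Both minima are negative.} For the constant control $v=(0,0,-1/R,0)$, the curve
$y(t)=X_{t,0}(x)-Rp(t)(e_1+e_2)$ solves $\dot y_1=-p-y_1/R$, $\dot y_2=0$. We have
$p(0)=p(1)=0$ and $\int_0^1p\,dt=1$, so $X_{1,0}(x)\to x-e_1$ as $R\to\infty$. Hence
$\Jr(v)=F(v)+c/2\to-c/2$.

\emph{No minimiser is symmetric.} Let $R$ be large, and let $u$ be a minimiser of either
problem. Then $F(u)<0$ and $\gamma\|u\|_2^2<2$; in particular $\|u\|_2\le1$. By
symmetry, $(u_2,u_1,u_4,u_3)$ is also a minimiser. Suppose that it equals $u$. Along
each trajectory, $\xi=x_1-x_2$ then solves $\dot\xi=u_3\xi$. For trajectories starting
in $\supp\rho_0$, we get $|\xi(1)|\ge1/(2e)>\sqrt2/10$. They all end outside
$\supp\varphi$, so $F(u)=0$, a contradiction. Each problem therefore has two distinct
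minimisers.

\emph{Proof of {\rm(i)}.} For a minimiser $u$ in $U_{ad}$, \eqref{eq:est},
\eqref{eq:Mu} and \eqref{eq:loss} give $\|B\|_{L^\infty}=O(R)$. Multiply the $i$-th
component of the first equation in \eqref{eq:kkt} by $u_i$. Since $\lambda=0$, we find
$\gamma u_i^2+B_iu_i=-\lambda_i^+-\lambda_i^-\le0$. Hence
$|u_i|\le|B_i|/\gamma=O(1/R)$.

\emph{Proof of {\rm(ii)}.} Fix a large $R$. By \eqref{eq:growth}, some ball contains
$\supp\varphi$ and every trajectory that starts in $\supp\rho_0$ and is driven by a
control with $\gamma\|u\|_2^2\le2$. Take $0\le\chi\in C_c^\infty$ equal to $1$ on this
ball, and replace $\varphi$ by $\varphi+\chi\ge0$, which is still a single well on the
ball. The new cost equals $\Jr(u)+1$ when $\gamma\|u\|_2^2\le2$, and exceeds $1$
otherwise. Since $\min\Jr<0$, the minimisers in $\LL^2$ are unchanged.
\end{proof}

\end{document}
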